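# Reconstruction from Magnitudes by $N$ Weighted $\ell^1$ Problems for an Explicit Real Frame of $2N-1$ Vectors

Claude

*Autonomous unpublished manuscript*

***Abstract*— Balan, Casazza and Edidin expressed reconstruction from the magnitudes of real frame coefficients as an $\ell^p$ minimization with $0\le p<1$, and observed that their theorem fails at $p=1$. We reach $p=1$ for an explicit frame of $2N-1$ vectors in $\mathbb R^N$. We keep their linear constraint and fix $N$ weighted $\ell^1$ norms in advance. For every signal, the sparsest of the $N$ minimizers solves their problem and gives the signal up to sign. No real frame does this with fewer vectors or fewer fixed norms. The frame has to be designed, since Vandermonde frames of the same size need exponentially many norms. For an explicit complex frame of $7N-6$ vectors, $N$ convex problems in the signal space recover every signal up to phase. Both frames allow reconstruction with error linear in the noise, with a constant depending on $N$.**

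***Index Terms*— frames, phase retrieval, sparse representation, basis pursuit**

## I. Introduction

Let $\{f_j\}$ be a frame of $M$ vectors for $\mathbb R^N$ or $\mathbb C^N$. Let $\mathbb M$ send a signal $x$, taken up to a unimodular factor, to $a=(|\langle x,f_j\rangle|)_j$. In the real case $\mathbb M$ can be injective only if $M\ge 2N-1$ [2]. Balan, Casazza and Edidin turned its inversion into a sparse representation problem. Their matrix $A$ depends only on the frame, and their vector $\alpha$ only on $a$. Both are recalled in Section II.

**Theorem 1.1 ([3]):** Let the frame be real, let $a=\mathbb M(x)$, and let $0\le p<1$. If $a$ determines $x$ up to sign, then

$$\min\ \|u\|_p\quad\text{subject to}\quad Au=\alpha \tag{1}$$

has exactly two solutions. They list the positive and negative parts of the coefficients of $x$ and of $-x$. If $a$ does not determine $x$ up to sign, there are more than two solutions. $\Diamond$

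Problem (1) is not convex. As noted in [3], taking $p=1$ does not help, because all nonnegative feasible vectors have the same $\ell^1$ norm. Thus (1) has lacked an equivalence between $\ell^0$ and $\ell^1$ minimization of the kind proved by Donoho and Huo [8].

Convex methods were later found along two other lines. The first lifts $x$ to an $N\times N$ matrix and solves a semidefinite program [6]. This recovers all signals from $O(N)$ random vectors [5], or from $5N-6$ explicit complex vectors [12]. The second is PhaseMax, due to Bahmani and Romberg [1] and to Goldstein and Studer [10]. It stays in the signal space, and its dual is an $\ell^1$ problem. It needs a vector $g$, called an anchor, that is correlated with the signal.

**Theorem 1.2 ([10, Theorem 3]):** Fix nonzero $x,g\in\mathbb R^N$ and put $\beta=1-\frac2\pi\,\mathrm{angle}(x,g)$. Let the $f_j$ be independent and uniform on the sphere, and assume $\beta M>2N$. With probability at least $1-\exp(-(\beta M-2N)^2/2M)$, the signal $x$ is the unique maximizer of $\langle y,g\rangle$ subject to $|\langle y,f_j\rangle|\le a_j$ for all $j$. $\Diamond$

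The exact asymptotic threshold for Gaussian frames is in [7]. Guarantees with $M=O(N)$ obtain $g$ from the data by an eigenvector computation [1], [11]. If one tries the $N$ coordinate vectors as anchors instead, $\beta$ can be of order $N^{-1/2}$ for all of them. Theorem 1.2 then asks for $M$ of order $N^{3/2}$.

Here we construct a real frame with the minimal number $2N-1$ of vectors for which the coordinate vectors suffice, for every signal. For this frame, problem (1) reduces to $N$ weighted $\ell^1$ problems with the same constraint $Au=\alpha$ and with weights independent of the data. No real frame allows fewer than $N$ such problems (Theorem 3.1). Some frames with $\mathbb M$ injective require exponentially many (Theorem 3.2), so a restriction on the frame, absent from Theorem 1.1, is unavoidable. Theorem 3.3 treats complex signals, which Theorem 1.1 does not cover, using an explicit frame of $7N-6$ vectors.

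The construction borrows from discrete geometry. Our real frame realizes a Lawrence oriented matroid [14]. Its staircase of signs and the monotone paths in our proofs are adapted from the chessboards and travels that Ramírez Alfonsín used on McMullen's problem [16]; see also [9]. Combined with part (1) of our proof, his configurations would give about $5N/2$ vectors and as many $\ell^1$ problems (Remark 2). This is the closest earlier result known to us.

## II. Notations

Throughout, $N\ge2$ and $n=N-1$. Coordinates are numbered $0,\dots,n$, with standard basis $e_0,\dots,e_n$. Frame vectors are numbered $0,\dots,M-1$. We write $c_j(y)=\langle y,f_j\rangle$ and $c(y)=(c_j(y))_j$. For real $z$, $z_+=\max(z,0)$ and $z_-=\max(-z,0)$. A norm without a subscript is Euclidean.

For a real frame, let $F$ have columns $f_j$, and put $G=(FF^T)^{-1}F$ and $P=F^TG$. Following [3], set

$$A=\begin{bmatrix}I&I\\ I-P&-(I-P)\end{bmatrix},\qquad \alpha=\begin{bmatrix}a\\0\end{bmatrix}.$$

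The solutions of $Au=\alpha$ are exactly the vectors

$$u(y)=\begin{bmatrix}t\\ s\end{bmatrix}=\frac12\begin{bmatrix}a+c(y)\\ a-c(y)\end{bmatrix},\qquad y\in\mathbb R^N,$$

and $y=G(t-s)$. The two solutions in Theorem 1.1 are $u(x)$ and $u(-x)$.

For a weight $w\in(0,\infty)^{2M}$, let $\|u\|_{1,w}=\sum_r w_r|u_r|$ and consider

$$\min\ \|u\|_{1,w}\quad\text{subject to}\quad Au=\alpha. \tag{2}$$

A list of weights is **exact** for the frame if, for every $x\in\mathbb R^N$ and $a=\mathbb M(x)$, some weight in the list makes $u(x)$ or $u(-x)$ the unique solution of (2).

For a vector $\theta$ of $M$ unimodular scalars (signs, in the real case), define the cone

$$C_\theta=\{y:\ \mathrm{Re}\,(\bar\theta_jc_j(y))\ge0\ \text{ for all } j\}.$$

Vectors $g_1,\dots,g_L$ **anchor** a real frame if for every sign vector $\theta$ there is an $i$ with $C_\theta\cap g_i^\perp=\{0\}$.

Our two frames are given by

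$$c_j(y)=\sum_{l=0}^n\tau_{jl}(y),\qquad \tau_{jl}(y)=\omega^{(kl-j)_+}B^{2jl}\,y_l,\qquad 0\le j\le kn, \tag{3}$$

with the following parameters.

- $\mathcal F_{\mathbb R}$ has $k=2$, $\omega=-1$ and $B=N$, so $M=2N-1$.
- $\mathcal F_{\mathbb C}$ has $k=7$, $\omega$ a primitive cube root of unity and $B=10N$, so $M=7N-6$.

Thus $\mathcal F_{\mathbb R}$ comes from the Vandermonde matrix $(N^{2jl})$ by changing the sign of the entries with $j$ odd and $2l>j$. That both families span is part of the injectivity proved below.

For $y\neq0$, the largest term and the set of **dominant indices** at position $j$ are

$$\mu_j(y)=\max_l|\tau_{jl}(y)|,\qquad D_j(y)=\{l:\ |\tau_{jl}(y)|>\mu_j(y)/B\}.$$

## III. Main Results

**Theorem 3.1:** For the frame $\mathcal F_{\mathbb R}$, let $\varepsilon=N^{-4N^3}$ and

$$w^i=\begin{bmatrix}\mathbf 1-\varepsilon G^Te_i\\ \mathbf 1+\varepsilon G^Te_i\end{bmatrix},\qquad 0\le i\le n,$$

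where $\mathbf 1$ is the vector of ones. Then:

1) $\mathbb M$ is injective, and $w^0,\dots,w^n$ is an exact list.
2) Let $a=\mathbb M(x)$, and let $u^i$ be any solution of (2) with weight $w^i$. If $u=[t^T\ s^T]^T$ has the fewest nonzero entries among $u^0,\dots,u^n$, then $u$ solves (1) for every $0\le p<1$, and $G(t-s)=\pm x$.
3) Both counts are optimal. No frame for $\mathbb R^N$, of any size, has an exact list of fewer than $N$ weights. By [2], none with fewer than $2N-1$ vectors has $\mathbb M$ injective.

$\Diamond$

We first show that exact lists correspond to anchoring families. This is a version, for problem (2), of the optimality condition for PhaseMax [1], [10]. We then attach a walk to each sign vector $\theta$. Its lowest point locates a coordinate that vanishes nowhere on $C_\theta\setminus\{0\}$.

**Proof**

*(1) From anchors to weights.*

Let $g_1,\dots,g_L$ anchor an arbitrary real frame. Let $\Lambda$ be the maximum of $\|F_J^{-1}g_i\|$ over all $i$ and all invertible $N\times N$ submatrices $F_J$ of $F$. We claim that if $0<\varepsilon\le1/(4\Lambda)$, the weights with halves $\mathbf 1-\varepsilon G^Tg_i$ and $\mathbf 1+\varepsilon G^Tg_i$ form an exact list.

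Since $G^Tg_i$ is the solution of $F\lambda=g_i$ of least norm, the entries of $\varepsilon G^Tg_i$ are at most $1/4$ in absolute value. In particular the weights are positive.

Given $x$, choose $\theta$ with $x\in C_\theta$, and $g=g_i$ with $C_\theta\cap g^\perp=\{0\}$. The functional $\langle\cdot,g\rangle$ has constant sign on $C_\theta\setminus\{0\}$. Otherwise a positive combination of two nonzero vectors of $C_\theta$ would vanish, which is impossible because the frame spans. After replacing $(x,\theta)$ by $(-x,-\theta)$ if necessary, the sign is positive.

By the theorems of Farkas and Carathéodory, $g=\sum_j\lambda_j\theta_jf_j$ with $\lambda\ge0$ supported on linearly independent frame vectors. Extending these to a basis within the frame shows $\lambda_j\le\Lambda$. Put $E(y)=\sum_j(|c_j(y)|-a_j)_+$. Then

$$\langle y-x,g\rangle=\sum_j\lambda_j\big(\theta_jc_j(y)-a_j\big)\le\Lambda E(y). \tag{4}$$

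Let $\gamma=\varepsilon G^Tg$, let $w$ be the corresponding weight, and let $t,s$ be the halves of $u(y)$. From $|z|=z+2z_-$, $F\gamma=\varepsilon g$ and $u(x)\geq 0$ we get

$$\|u(y)\|_{1,w}-\|u(x)\|_{1,w}=\varepsilon\langle x-y,g\rangle+2\sum_j\big[(1-\gamma_j)(t_j)_-+(1+\gamma_j)(s_j)_-\big]. \tag{5}$$

Also $\sum_j[(t_j)_-+(s_j)_-]=E(y)/2$. If $E(y)>0$, then by (4) the right side of (5) is at least $-\frac14E(y)+\frac34E(y)>0$. If $E(y)=0$, then $x-y\in C_\theta$, and the right side equals $\varepsilon\langle x-y,g\rangle$. This is positive unless $y=x$. Hence $u(x)$ is the unique solution of (2).

*(2) From weights to anchors, and the lower bound.*

Take an exact list for an arbitrary real frame. To a weight with halves $w',w''$ associate $g=F(w''-w')$. On the set where $|c_j(y)|\le a_j$ for all $j$,

$$\|u(y)\|_{1,w}=\text{const}-\tfrac12\langle y,g\rangle .$$

Given $\theta$, choose $x\in C_\theta$ so that $c(x)$ has the largest possible support. Since $C_\theta$ is closed under addition, this support contains that of $c(v)$ for every $v\in C_\theta$. Thus, for each such $v$ and small $\delta>0$, both vectors $\pm(x-\delta v)$ lie in the set above, where $a=\mathbb M(x)$.

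Take the weight for which $u(x)$ or $u(-x)$ is the unique solution. Uniqueness forces $\langle v,g\rangle\neq0$ for all nonzero $v\in C_\theta$. So the associated vectors anchor the frame.

Fewer than $N$ vectors are all orthogonal to some $v\neq0$, and $v$ lies in some $C_\theta$. They therefore cannot anchor the frame. This proves 3).

*(3) Dominant indices move monotonically.*

This part applies to both frames in (3). Let $y\ne0$, $l\in D_j(y)$ and $l'\in D_{j+1}(y)$. Then

$$B^{2(l-l')}=\frac{|\tau_{j+1,l}(y)|}{|\tau_{j+1,l'}(y)|}\cdot\frac{|\tau_{jl'}(y)|}{|\tau_{jl}(y)|}<B^2 ,$$

so $l\le l'$. That is,

$$\max D_j(y)\le\min D_{j+1}(y). \tag{6}$$

Any selection $\pi(j)\in D_j(y)$ is therefore nondecreasing. Put $d(j)=j-k\pi(j)$, so that $d(0)\le0\le d(kn)$. The increment $d(j+1)-d(j)$ equals $1$ if $\pi(j+1)=\pi(j)$, and is at most $-1$ otherwise. This gives (a) and (b) below, and (c) follows from (3).

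- **(a)** If $d(m)>0$, there is $j<m$ with $d(j)=0$ and $d\ge0$ on $[j,m]$.
- **(b)** If $d(m)<0$, there is $j>m$ with $d(j)=0$ and $d<0$ on $[m,j)$.
- **(c)** Suppose $\pi(j+1)=\pi(j)$. From $j$ to $j+1$, the phase of the selected term is unchanged if $d(j)\ge0$, and is multiplied by $\omega^{-1}$ if $d(j)<0$.

*(4) The vectors $e_0,\dots,e_n$ anchor $\mathcal F_{\mathbb R}$.*

Fix a sign vector $\theta$. Define the walk

$$h(j)=\sum_{r<j}\theta_r\theta_{r+1},\qquad 0\le j\le2n,$$

and fix a point $m$ where $h$ is smallest. This point depends only on $\theta$.

Let $0\ne y\in C_\theta$. For each $j$ there is $\pi(j)\in D_j(y)$ with $\theta_j\tau_{j,\pi(j)}(y)>0$. Otherwise the dominant terms would contribute at most $-\mu_j(y)$ to $\theta_jc_j(y)$, and the others at most $n\mu_j(y)/N$, making it negative.

If $\pi(j+1)=\pi(j)$, then by (c) the product $\theta_j\theta_{j+1}$ is $1$ when $d(j)\ge0$ and $-1$ when $d(j)<0$. If $\pi$ increases, $d$ falls by at least $1$. In all cases,

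$$d(j+1)-d(j)\le\begin{cases}h(j+1)-h(j)&\text{if } d(j)\ge0,\\ h(j)-h(j+1)&\text{if } d(j)<0.\end{cases} \tag{7}$$

Suppose $d(m)\neq0$, and take $j$ from (a) or (b). Summing (7) between $j$ and $m$ gives, in either case,

$$0<|d(m)|\le h(m)-h(j),$$

contrary to the choice of $m$. So $m=2\pi(m)$, and in particular $y_{m/2}\ne0$.

Thus $C_\theta\cap e_{m/2}^\perp=\{0\}$ if $m$ is even, and $C_\theta=\{0\}$ if $m$ is odd.

*(5) Injectivity and conclusion.*

Let $y\ne0$ and $c_j(y)=0$. The argument that produced $\pi(j)$ applies with both signs, so $D_j(y)$ has at least two elements. By (6), this happens for at most $n$ positions $j$.

If $x$ and $x'$ have the same magnitudes, each of the $2n+1$ functionals $c_j$ vanishes at $x+x'$ or at $x-x'$. One of these two vectors has at least $n+1$ zero coefficients, so it is zero. Hence $\mathbb M$ is injective.

The entries of $F$ are integers bounded by $N^{4n^2}$. For the anchors $e_i$, Cramer's rule gives

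$$4\Lambda\le4\sqrt N\,n!\,N^{4n^3}\le N^{4N^3}.$$

Parts (1) and (4) now prove 1).

All the $u^i$ are feasible for (1), and one of them is $u(\pm x)$. By Theorem 1.1 with $p=0$, every feasible vector other than $u(\pm x)$ has more nonzero entries. Therefore $u=u(\pm x)$, and Theorem 1.1 gives 2).

Q.E.D. $\Diamond$

The sign changes in $\mathcal F_{\mathbb R}$ are essential. Without them $\mathbb M$ remains injective [2], but short exact lists no longer exist.

**Theorem 3.2:** Let $z_0<\dots<z_{2n}$ be real and let $f_j=(1,z_j,\dots,z_j^n)$. Every exact list for this frame has at least $\frac12e^{\lfloor N/2\rfloor/32}$ weights. $\Diamond$

**Proof**

Identify signals with polynomials of degree at most $n$. Let $m=\lfloor N/2\rfloor$. Since $5m\ge2N-1$, the points $z_j$ can be divided into $m$ nonempty consecutive blocks of size at most $5$. For $\xi\in\{\pm1\}^m$, let $C(\xi)$ be the cone whose sign vector equals $\xi_r$ on block $r$.

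Suppose $\xi$ and $\xi'$ differ in $q\le m/4$ places. The product of $z-z_j$ over those $q$ blocks has constant sign on each remaining block. Multiplying by a sign and by at most $m-q-1$ linear factors, with roots between blocks, makes these signs agree with $\xi$. The resulting polynomial is nonzero and has degree at most $4q+m-1\le n$. Hence $C(\xi)\cap C(\xi')\ne\{0\}$.

For a vector $g$, let $\Xi_g$ be the set of $\xi$ such that $\langle\cdot,g\rangle>0$ on $C(\xi)\setminus\{0\}$. Suppose this set is nonempty. By the preceding paragraph, the Hamming distance from $\Xi_g$ to $-\Xi_g$ exceeds $m/4$.

Let $\varphi$ be the Hamming distance to $\Xi_g$, and give the cube the uniform measure. Either $\varphi\le\mathbb E\varphi-m/8$ on $\Xi_g$, or $\varphi\ge\mathbb E\varphi+m/8$ on $-\Xi_g$. The bounded differences inequality [15] says that a $1$-Lipschitz function on the cube exceeds its mean by $\rho$ or more with probability at most $e^{-2\rho^2/m}$. Applied to $\pm\varphi$, it shows that the equally large sets $\pm\Xi_g$ each have measure at most $e^{-m/32}$.

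By part (2) above, an exact list of length $L$ yields anchors $g_1,\dots,g_L$. By the constancy of sign shown in part (1), the $2L$ sets $\pm\Xi_{g_i}$ cover the cube. Thus $2Le^{-m/32}\ge1$.

Q.E.D. $\Diamond$

By (5), on nonnegative feasible vectors the problem with weight $w^i$ maximizes $y_i$. In this form it also makes sense for complex signals:

$$\max\ \mathrm{Re}\,y_i\quad\text{subject to}\quad|c_j(y)|\le a_j\ \text{ for all } j. \tag{8}$$

This is PhaseMax with anchor $e_i$. Its dual minimizes $\sum_ja_j|\lambda_j|$ subject to $\sum_j\lambda_jf_j=e_i$ [10].

**Theorem 3.3:** For the frame $\mathcal F_{\mathbb C}$ of $7N-6$ vectors, $\mathbb M$ is injective. For every $x\in\mathbb C^N$ and $a=\mathbb M(x)$, at least one of the $N$ problems (8) has a unique solution, equal to $x$ up to a unimodular factor. $\Diamond$

To reconstruct $x$, one solves the $N$ problems and keeps any solution that meets all constraints with equality.

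**Proof**

Call a unimodular vector $\theta$ a *phase vector* of $x$ if $c_j(x)=\theta_j|c_j(x)|$ for all $j$. Its entries are arbitrary where $c_j(x)=0$. Parts (1)–(3) prove the following statement.

$$\text{If $\theta$ is a phase vector of some $x\ne0$, then $C_\theta\cap e_i^\perp=\{0\}$ for some $i$.} \tag{9}$$

Fix $x$ and $\theta$. *Step* $j$ is the passage from position $j$ to position $j+1$. It is *pure with index* $l$ if $D_j(x)=D_{j+1}(x)=\{l\}$. Such a step is *still* if $j\ge7l$, and *rotating* if $j<7l$. A *window* is a pair of consecutive pure steps of the same kind. Its two steps necessarily have the same index.

For $l\le m$, let $S(l,m)$ be the largest number of still windows between positions $7l$ and $7m$, no two sharing a step. Define $R(l,m)$ in the same way for rotating windows. Both quantities are superadditive over adjacent intervals.

*(1) A sufficient condition on $i$.*

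We show that $C_\theta\cap e_i^\perp=\{0\}$ whenever

$$S(i,m)\ge m-i\ \text{ for } i<m\le n,\qquad R(m,i)\ge i-m\ \text{ for } 0\le m<i. \tag{10}$$

Let $0\ne y\in C_\theta$. The nondominant terms at position $j$ have total modulus less than $\mu_j(y)/10$. So there is $\pi(j)\in D_j(y)$ whose term has a phase $Y_j$ with $\mathrm{Re}(\bar\theta_jY_j)\ge-1/10$. Otherwise the dominant terms would contribute less than $-\mu_j(y)/10$ to $\mathrm{Re}(\bar\theta_jc_j(y))$, making it negative.

Suppose $D_j(x)=\{l\}$, and let $X_j$ be the phase of $\tau_{jl}(x)$. Then $c_j(x)=\tau_{jl}(x)(1+z)$ with $|z|<1/10$. Hence $|\theta_j-X_j|\le2|z|<1/5$, and

$$\mathrm{Re}(\bar X_jY_j)>-3/10. \tag{11}$$

Consider a still window with $d(j)<0$ for both of its steps $j$, or a rotating window with $d(j)\ge0$ for both. If $\pi$ were constant on its three positions, then by (3) and (c) the three values of $\bar X_jY_j$ would be the vertices of an equilateral triangle on the unit circle. One of them would have real part at most $-1/2$, contrary to (11). So $\pi$ increases in each such window.

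If $\pi(7i)>i$, then (b) gives $m>i$ with $\pi(7m)=m$ and $d<0$ on $[7i,7m)$. It follows that

$$S(i,m)\le\pi(7m)-\pi(7i)<m-i.$$

If $\pi(7i)<i$, then (a) gives $m<i$ with $\pi(7m)=m$ and $d\ge0$ on $[7m,7i]$. It follows that

$$R(m,i)\le\pi(7i)-\pi(7m)<i-m.$$

Both contradict (10). Thus $\pi(7i)=i$, and $y_i\ne0$.

*(2) Counting windows.*

Write $l_j^-=\min D_j(x)$ and $l_j^+=\max D_j(x)$. Call an index $r$ *low* if $l^-_{7r}<r$, *high* if $l^+_{7r}>r$, and a *node* if it is neither.

The index $0$ is not low, and $n$ is not high. By (6), a high index is never immediately followed by a low one. Consequently, moving right from a high index, one meets only high indices until one reaches a node. Moving left from a low index, one meets only low indices until one reaches a node. In particular, nodes exist.

Suppose that $l<m$, that $l$ is not low, that $m$ is not high, and that no node lies strictly between them. We claim

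$$S(l,m)+R(l,m)\ge2(m-l). \tag{12}$$

For $7l\le j\le7m$ we have $D_j(x)\subset[l,m]$. Step $j$ fails to be pure exactly when $l^+_{j+1}-l^-_j\ge1$. By (6),

$$l^+_{j+1}-l^-_j\le(l^+_{j+1}-l^+_j)+(l^-_{j+1}-l^-_j).$$

Summing shows that at most $2(m-l)$ of the $7(m-l)$ steps fail to be pure.

By (6), the pure steps of a given index and kind form one consecutive run. An index $r$ with steps of both kinds in this range would satisfy $l<r<m$ and $D_{7r}(x)=\{r\}$. It would be a node, which is excluded. So there are at most $m-l+1$ runs.

A run of $q$ steps contains at least $(q-1)/2$ windows with no step in common. The total is therefore at least

$$\frac{5(m-l)-(m-l+1)}2=2(m-l)-\frac12.$$

Since the total is an integer, (12) follows.

*(3) Choice of $i$.*

Let $\nu_0<\nu_1<\cdots$ be the nodes. Let $i$ be a node minimizing

$$H(\nu_q)=\sum_{r<q}\big[S(\nu_r,\nu_{r+1})-(\nu_{r+1}-\nu_r)\big].$$

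For a node $m>i$, the inequality $H(m)\ge H(i)$ and superadditivity give $S(i,m)\ge m-i$. For a node $m<i$, the same inequality says that the numbers $S(\nu_r,\nu_{r+1})$ between $m$ and $i$ sum to at most $i-m$. Then (12) gives $R(m,i)\ge i-m$. So (10) holds at all nodes.

Now let $m>i$ be an index that is not a node. There are two cases.

Suppose $m$ is high, and let $m'$ be the next node. Every $r$ with $m\le r<m'$ is high. A pure step $j$ with $7r\le j<7(r+1)$ then has index at least $r+1$, so it is rotating. Hence $S(i,m)=S(i,m')\ge m-i$.

Suppose $m$ is not high, so that it is low. Let $l\ge i$ be the preceding node. All indices in $(l,m]$ are low. A rotating step of index $r$ between positions $7l$ and $7m$ would give $l<r\le m$ and, by (6), $l^-_{7r}\ge r$. This is impossible, so $R(l,m)=0$. By (12),

$$S(i,m)\ge S(i,l)+S(l,m)\ge(l-i)+2(m-l)\ge m-i.$$

These two cases use only the ordering (6) of the sets $D_j(x)$ and the validity of (10) at nodes. The reflection $j\mapsto7n-j$, $l\mapsto n-l$ preserves that ordering, and exchanges low with high and still with rotating. It therefore gives $R(m,i)\ge i-m$ for all $m<i$. This proves (10), and hence (9).

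*(4) Recovery.*

If $x=0$, the only feasible point of (8) is $0$. Otherwise take a phase vector $\theta$ of $x$, and $i$ from (9). Since $x\in C_\theta$, we have $x_i\ne0$. Multiply $x$ and $\theta$ by a common unimodular factor so that $x_i>0$.

Let $y$ solve (8). The feasible set is invariant under unimodular factors and contains $x$. So $y_i$ is real and $\rho=y_i/x_i\ge1$. The vector $\rho x-y$ lies in $C_\theta\cap e_i^\perp$, hence $y=\rho x$. Feasibility forces $\rho=1$.

*(5) Injectivity.*

Let $x$ and $x'$ have the same magnitudes, and put $v=x+x'$ and $v'=x-x'$. Then $\mathrm{Re}(\overline{c_j(v)}c_j(v'))=0$ for all $j$. We may assume $v\neq0$. Choose a phase vector $\theta$ of $v$ with $\mathrm{Re}(\bar\theta_jc_j(v'))=0$ for all $j$, using the freedom at the zero coefficients of $v$.

Take $i$ from (9) and put $\zeta=v'_i/v_i$. Then

$$\mathrm{Re}\big(\bar\theta_jc_j(v'-\zeta v)\big)=-(\mathrm{Re}\,\zeta)\,|c_j(v)|.$$

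So $v'-\zeta v$ or its negative lies in $C_\theta\cap e_i^\perp$, and $v'=\zeta v$. Thus $x$ and $x'$ are multiples of $v$.

Finally, $c(v)\ne0$, because part (2) applied to $v$ gives a node, where a single dominant term outweighs the rest. Equality of magnitudes therefore makes $x$ and $x'$ differ by a unimodular factor.

Q.E.D. $\Diamond$

**Remark 1:** The $N$ problems of Theorem 3.1 can be solved together as one weighted basis pursuit with a block diagonal matrix. The matrix and the weights are rational, with bit length polynomial in $N$. The data enter only through the right-hand side.

**Remark 2:** A real frame in general position is anchored by its own vectors exactly when no chamber of the arrangement $\{f_j^\perp\}$ has all $M$ hyperplanes as facets. Finding the least such $M$ is McMullen's problem. For $N\ge5$, the published bounds are $2N$ from below [13] and $2N-2+\lceil N/2\rceil$ from above [16], [9]. Theorem 3.1 reaches $2N-1$ because its anchors are not frame vectors. It does not improve the bounds on McMullen's problem.

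**Remark 3:** The entries in (3) span a very wide range of scales, and we make no claim that these frames are well conditioned. Nor do we claim that $7N-6$ is optimal. The number $N$ of fixed anchors is optimal in the complex case too, since a signal orthogonal to all anchors has the same objective value as $0$.

**Corollary 3.4:** Every frame for $\mathbb R^N$ can be enlarged by at most $N-1$ vectors to a frame with $\mathbb M$ injective and an exact list of $N$ weights. Among frames of $2N-1$ vectors, those with these two properties contain a nonempty open set.

**Proof.** Injectivity and the existence of $N$ anchors are preserved by invertible linear maps and by adding frame vectors. Map a basis contained in $\mathcal F_{\mathbb R}$ onto a basis contained in the given frame, and add the images of the other $N-1$ vectors. Part (1) of the proof of Theorem 3.1 supplies the weights.

For the second assertion, $C_\theta\cap e_i^\perp=\{0\}$ is equivalent to

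$$\kappa_i(\theta):=\min_{\|v\|=1,\ v_i=0}\ \max_j\big(-\mathrm{Re}(\bar\theta_jc_j(v))\big)>0. \tag{13}$$

This quantity is continuous in the frame, and there are finitely many sign vectors. Injectivity of $\mathbb M$ followed from the independence of every $N$ frame vectors, which is also an open condition. $\Diamond$

**Corollary 3.5:** Use $\mathcal F_{\mathbb R}$ or $\mathcal F_{\mathbb C}$, and suppose $\|b-\mathbb M(x)\|_\infty\le\eta$ with $\eta$ known. For each $i$, let $y^i$ solve (8), over the corresponding field, with $b_j+\eta$ in place of $a_j$. Let $\hat y$ be one of these vectors that minimizes $\|\mathbb M(y^i)-b\|_\infty$. Then

$$\min_{|\zeta|=1}\|\hat y-\zeta x\|\le K_N\,\eta,$$

where $K_N$ depends only on $N$.

**Proof.** All implied constants below depend only on $N$. If $x=0$, every feasible vector has norm $O(\eta)$. So let $x\ne0$.

The phase vectors of unit signals form a compact set. On it, the function $\max_i\kappa_i$ defined by (13) is continuous. It is positive by (9), or in the real case by part (4) of the proof of Theorem 3.1. Let $\kappa>0$ be its minimum.

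Take a phase vector $\theta$ of $x$ and an $i$ with $\kappa_i(\theta)\ge\kappa$. As before, normalize so that $x_i>0$, and put $\rho=y^i_i/x_i\ge1$ and $v=\rho x-y^i$. Then $v_i=0$ and, with $a=\mathbb M(x)$,

$$\mathrm{Re}(\bar\theta_jc_j(v))\ge(\rho-1)a_j-2\eta\ge-2\eta .$$

Hence $\|v\|\le2\eta/\kappa$. The same line gives $(\rho-1)a_j\le2\eta+|c_j(v)|$ for all $j$, so $(\rho-1)\|x\|=O(\eta)$. Therefore $\|y^i-x\|=O(\eta)$. By the choice of $\hat y$, it follows that $\|\mathbb M(\hat y)-\mathbb M(x)\|=O(\eta)$.

In finite dimensions, every frame with $\mathbb M$ injective has a constant $K$ such that $\min_{|\zeta|=1}\|y-\zeta x\|\le K\|\mathbb M(y)-\mathbb M(x)\|$ for all $x,y$ [4]. This completes the proof. $\Diamond$

## IV. Conclusions

For an explicit real frame of $2N-1$ vectors, the nonconvex sparse representation problem of [3] is solved, for every signal, by $N$ fixed weighted $\ell^1$ problems under the same constraint. Neither number can be lowered. Any real frame acquires this property after at most $N-1$ vectors are added, whereas Vandermonde frames of $2N-1$ vectors need exponentially many problems. For complex signals, $N$ fixed convex problems suffice with an explicit frame of $7N-6$ vectors. We leave open the least size of such a complex frame, and whether $O(N)$ vectors allow a noise constant polynomial in $N$.
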